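# Boosting for Online Non-Convex Optimization: The Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Singh showed that a weak online learner for linear losses can be boosted to a no-regret learner for convex Lipschitz losses, over any policy class. We determine what a weak learner yields when convexity is dropped. Given the losses the weak learner handles and any equicontinuous family of target losses, we define a number $\Gamma$ through a one-round problem. A booster with one copy of the weak learner attains average regret $\Gamma$, up to a term that vanishes with the weak learner's average regret. If one-way functions exist, no polynomial-time algorithm can guarantee less, even with a full description of the policy class.

This characterizes when efficient online learning transfers from one family of losses to another. For linear weak learners, regression losses can be boosted exactly when they are convex. On finite decision sets, boostability is governed by triangulations. In particular, submodular losses can be boosted, and the optimal ratio for monotone submodular rewards is $1-1/e$.

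## 1 Introduction

Exponential weights competes with a finite policy class $\mathcal H$ under any bounded losses, but its running time is linear in $|\mathcal H|$. Online boosting replaces this enumeration by calls to a weak learner. Hazan and Singh [HS21] proved that very little is needed from that learner: it may handle only linear losses, and obtain only a fraction $\gamma$ of the best policy's advantage over random guessing. Their booster then has vanishing average regret for all convex Lipschitz losses.

Many objectives are not convex. Robust regression uses truncated losses, recommendation uses coverage rewards, and sequential decision making rewards entire sequences of actions. None of these troubles exponential weights. Which of them can be learned *efficiently* once a weak learner is available? When vanishing regret is out of reach, what is the best possible guarantee?

We answer both questions exactly. The answer also covers weak learners for nonlinear losses, such as square-loss regression oracles.

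### 1.1 Setting and contributions

The decision set $X$ is a compact metric space, and each policy $h\in\mathcal H$ maps contexts to $X$. The target family $\mathcal F$ is an equicontinuous set of functions $X\to[-1,1]$. This includes every such family on a finite set, and every uniformly Lipschitz one on a convex body. For a distribution $\pi$ on $X$, write $f(\pi)=\mathbb E_{x\sim\pi}f(x)$. We identify points with point masses.

In round $t$ the learner sees a context $c_t$, draws $x_t\in X$, and then observes $f_t\in\mathcal F$. The loss may depend on the past but not on the current draw. For a constant $\alpha>0$, let

$$\mathrm{Regret}=\mathbb E\Big[\sum_{t=1}^T f_t(x_t)-\alpha\inf_{h\in\mathcal H}\sum_{t=1}^T f_t(h(c_t))\Big].$$

Ordinary regret is the case $\alpha=1$. Other values express approximation ratios.

The weak learner handles a finite family $\mathcal G$ of continuous functions $X\to[-1,1]$. Let $\overline{\mathcal G}$ consist of the combinations $g=\sum_{\phi\in\mathcal G}\theta(\phi)\phi$ with $\theta\ge0$ and $\sum_\phi\theta(\phi)\le1$. Fix an edge $\gamma\in(0,1]$ and a distribution $\mu_0$ representing a random guess. The *excess* of $\mu$ over $\pi$ is

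$$e_g(\mu,\pi)=g(\mu)-\gamma g(\pi)-(1-\gamma)g(\mu_0).$$

**Definition 1.** A *$\gamma$-weak learner* for $\mathcal H$ is a deterministic online algorithm $\mathcal W$ that sees $c_t$, outputs a distribution $\mu_t$ on $X$, and then receives $g_t\in\overline{\mathcal G}$. It has regret $R_T$ if, for every input sequence and every $h\in\mathcal H$,

$$\sum_{t=1}^T e_{g_t}(\mu_t,h(c_t))\le R_T.$$

In the *linear case*, $X\subseteq[0,1]^d$ and $\mathcal G=\{\pm x_1,\dots,\pm x_d\}$. Only the mean of $\mu_t$ then matters. Up to the normalization of the losses, this is the weak learner of [HS21] on $\operatorname{conv}X$.

The threshold compares two players in a single round. One must act before seeing a random loss. The other sees the loss first, but may only use distributions that give the weak learner no reason to abandon a fixed output $\mu$.

**Definition 2.** An *instance* consists of losses $f_1,\dots,f_m\in\mathcal F$, probabilities $p_1,\dots,p_m$, and distributions $\mu,\pi_1,\dots,\pi_m$ on $X$. Its *value* is

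$$\min_{x\in X}\sum_j p_jf_j(x)-\alpha\sum_jp_jf_j(\pi_j).$$

It is *admissible* if $e_\phi(\mu,\pi_j)\le0$ for all $\phi\in\mathcal G$ and all $j$. The *gap* $\Gamma$ is the supremum of the values of admissible instances.

In the linear case, a suitable $\mu$ exists exactly when all the $\pi_j$ have the same mean. There $\Gamma$ does not depend on $\gamma$.

**Theorem 3 (Main).** *For every $\varepsilon>0$ there is a constant $\kappa$ such that, for every policy class, Algorithm 1 with one copy of a $\gamma$-weak learner satisfies*

$$\boxed{\ \mathrm{Regret}\le(\Gamma+\varepsilon)T+\frac{\kappa}{\gamma}R_T.\ }$$

*For finite $X$ one may take $\varepsilon=0$. Conversely, suppose one-way functions exist. For every $\varepsilon>0$ there is an efficiently computable policy class with an efficient $\gamma$-weak learner such that, at all sufficiently large polynomial horizons, $R_T\le\varepsilon T$ while every efficient algorithm has*

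$$\boxed{\ \mathrm{Regret}\ge(\Gamma-\varepsilon)T.\ }$$

Formal statements appear in Section 3, together with an unconditional lower bound for black-box boosters. For $\alpha=1$ we have $\Gamma\ge0$, and we call $\mathcal F$ *boostable* if $\Gamma=0$. Section 5 derives the following consequences. The first three concern the linear case.

1. A family of regression losses is boostable if and only if all its members are convex. For such losses, the convexity hypothesis of [HS21] is necessary.
2. On a finite decision set, a family containing the linear losses is boostable if and only if one triangulation makes all its members convex. Submodular losses are an example, with regret at most $8R_T/\gamma$.
3. The optimal ratio is $1-1/e$ for monotone submodular rewards under a cardinality constraint. It is $b^{1-n}$ for guessing a sequence of $n$ actions from an alphabet of size $b$.
4. Efficient online square-loss regression does not imply efficient online classification, even for binary policies.

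### 1.2 Related Work

Online gradient boosting for smooth convex losses is due to Beygelzimer et al. [BHKL15]. Brukhim et al. [BCHM20] treated multiplicative weak learners for classification, and [HS21] extended both to general convex problems. Noarov and Roth [NR26] recently obtained square-loss guarantees from a single weak learner. For convex losses, the single-learner form of our upper bound also follows from the constraint-set reduction of Cutkosky and Orabona [CO18], and we do not count that case as new.

Nock and Mansour [NM24] give a batch procedure for optimizing general losses under a different weak learning assumption. Bressan et al. [BBC+24] characterize which cost-sensitive guarantees can be boosted in the realizable PAC model. Our question concerns regret against the best policy on arbitrary data.

The booster relaxes the loss and rounds without knowing it. Hazan and Kale [HK12] did this for submodular losses without contexts. The duality between integrality gaps and oblivious rounding is due to Feige, Feldman and Talgam-Cohen [FFT16]. Ross et al. [RZY+13] obtain a $1-1/e$ guarantee for contextual submodular prediction through a different reduction. Our main contribution is to prove that relaxation and rounding is optimal among all efficient algorithms. Theorems of this form are known for constraint satisfaction [Rag08, TZ16].

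The lower bound uses Blum's construction [Blu94], in which each context reveals the past and hides the future. Decatur, Goldreich and Ron [DGR99] combined error-correcting codes with cryptography to obtain learning separations. Our use of moments to certify that a projection is nearly Gaussian is in the spirit of testable learning [GKK23]. The additional ingredient is Lemma 9, which recovers a secret key from any large set of contexts on which its policy behaves atypically.

## 2 Relaxation and Rounding

### 2.1 Preliminaries

Besides the minimax theorem and Carathéodory's theorem, we use the following facts.

**Hedge** [CL06]. With $M$ experts and losses in $[-1,1]$, exponential weights has regret $O(\sqrt{n\log M})$ after any number $n$ of rounds. It outputs a mixture of the experts, so the guarantee is deterministic.

**Hoffman's bound** [Hof52]. For every matrix $A$ there is a constant $C$ with the following property. Whenever $\{y:Ay\le b\}$ is nonempty, each $x$ is within $\ell_1$ distance $C\|(Ax-b)_+\|_\infty$ of it. The constant does not depend on $b$.

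**Bonami's inequality** [OD14, Ch. 9]. A multilinear polynomial $P$ of degree $i$ in independent uniform signs satisfies $\|P\|_q\le(q-1)^{i/2}\|P\|_2$ for $q\ge2$.

**List decoding** [GS00]. For each $N$ and $\delta>0$ there is a binary code with message length $N$ and block length $\mathrm{poly}(N/\delta)$. It can be encoded in time $\mathrm{poly}(N/\delta)$. In the same deterministic time one can list all messages whose codewords agree with a given word in at least a $1/2+\delta$ fraction of positions.

In computational statements, $X,\mathcal F,\mathcal G,\mu_0,\gamma,\alpha$ and $\varepsilon$ are fixed while a parameter $\lambda$ grows. *Efficient* means polynomial time with polynomial-size advice, and one-way functions are assumed secure against such algorithms. Decisions are encoded so that each fixed loss can be evaluated efficiently to any constant precision.

### 2.2 The relaxation operator

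Define the *violation*

$$V(\mu,\pi)=\max_{g\in\overline{\mathcal G}}e_g(\mu,\pi)\ge0.$$

For $\kappa>0$, relax a loss $f$ to a function of the weak learner's output:

$$\hat f(\mu)=\min_\pi\Big\{\alpha f(\pi)+\frac\kappa\gamma V(\mu,\pi)\Big\}.$$

In the linear case, this takes the convex envelope of $\alpha f$ and extends it outside $\operatorname{conv}X$ by a distance penalty. It plays the role of the extension operator of [HS21].

Let $\Gamma_\kappa$ be the supremum, over all instances, of the value minus the penalty $\frac\kappa\gamma\sum_jp_jV(\mu,\pi_j)$. Clearly $\Gamma_\kappa\ge\Gamma$.

**Lemma 4.** *Fix a distribution $\mu$.*

1. *There is a distribution $\rho_\mu$ such that $f(\rho_\mu)\le\hat f(\mu)+\Gamma_\kappa$ for all $f\in\mathcal F$.*
2. *For each $f\in\mathcal F$ there is $g_{f,\mu}\in\overline{\mathcal G}$ such that $\hat f(\mu)\le\alpha f(u)+\frac\kappa\gamma e_{g_{f,\mu}}(\mu,u)$ for all $u\in X$.*

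*Proof.* The distributions on $X$ form a weakly compact convex set. By the minimax theorem,

$$\min_\rho\sup_{f\in\mathcal F}\big(f(\rho)-\hat f(\mu)\big)=\sup_{(p_j,f_j)}\Big(\min_x\sum_jp_jf_j(x)-\sum_jp_j\hat f_j(\mu)\Big).$$

Substituting the definition of $\hat f_j$ bounds the right side by $\Gamma_\kappa$. For the second part, exchange the minimum over $\pi$ with the maximum defining $V$:

$$\hat f(\mu)=\max_{g\in\overline{\mathcal G}}\min_{u\in X}\Big\{\alpha f(u)+\frac\kappa\gamma e_g(\mu,u)\Big\}.$$

Take $g_{f,\mu}$ to be a maximizer. ∎

In the linear case, denote the convex envelope of $f$ by

$$\check f(z)=\min\{f(\pi):\pi\text{ has mean }z\},\qquad z\in\operatorname{conv}X.$$

**Lemma 5.**

1. *$\Gamma_\kappa\to\Gamma$ as $\kappa\to\infty$.*
2. *If $X$ is finite, then $\Gamma_\kappa=\Gamma$ for some finite $\kappa$.*
3. *In the linear case, if every $\check f$ is $L$-Lipschitz in $\ell_\infty$, then $\Gamma_{2\alpha L}=\Gamma$.*

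*Proof.* (1) Fix a finite $\eta$-net $\mathcal F_0\subseteq\mathcal F$ in the supremum norm, which exists by the Arzelà–Ascoli theorem. Replacing each loss of an instance by a nearest member of $\mathcal F_0$ changes its value by at most $(1+\alpha)\eta$. Now merge indices with the same loss by averaging their $\pi_j$. This preserves the value, and does not increase the penalty because $V$ is convex in $\pi$.

Instances with one index per member of $\mathcal F_0$ form a compact set, on which value and violation are continuous. For each $\kappa$, take a maximizer of the penalized value over this set. Values lie in $[-1-\alpha,1+\alpha]$, and the choice $\mu=\pi_j=\mu_0$ has no penalty. The maximizer therefore satisfies

$$\sum_jp_jV(\mu,\pi_j)\le2(1+\alpha)\gamma/\kappa.$$

Any limit point as $\kappa\to\infty$ is admissible once indices of probability zero are deleted. Hence $\limsup\Gamma_\kappa\le\Gamma+(1+\alpha)\eta$, and $\eta$ is arbitrary.

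For the other two parts, fix an instance. Put $V_j=V(\mu,\pi_j)$ and number the indices so that $V_1$ is smallest.

(2) Apply Hoffman's bound to the system $e_\phi(\mu',\pi')\le0$, $\phi\in\mathcal G$, in the pair of distributions $(\mu',\pi')$. It gives a solution with $\|\mu'-\mu\|_1\le C_1V_1$. With this $\mu'$ fixed, the system in $\pi'$ is feasible, and $\pi_j$ violates it by at most $(1+C_1)V_j$. A second application gives solutions $\pi'_j$ with $\|\pi_j'-\pi_j\|_1\le CV_j$, where $C$ is independent of the instance. The new instance is admissible, and its value is lower by at most $\alpha C\sum_jp_jV_j$. Thus $\kappa=\alpha\gamma C$ suffices.

(3) Let $z_j$ be the mean of $\pi_j$, and let $z=(\operatorname{mean}\mu-(1-\gamma)\operatorname{mean}\mu_0)/\gamma$. Then $V_j=\gamma\|z-z_j\|_\infty$, so $\|z_j-z_1\|_\infty\le2V_j/\gamma$. It follows that

$$\check f_j(z_1)\le f_j(\pi_j)+2LV_j/\gamma.$$

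Replace each $\pi_j$ by a distribution attaining $\check f_j(z_1)$. These have a common mean, so they form an admissible instance for a suitable $\mu$. The value drops by at most $\frac{2\alpha L}\gamma\sum_jp_jV_j$. ∎

## 3 Algorithm and Main Theorems

The booster rounds the weak learner's output. After seeing the loss, it passes on the certificate from Lemma 4.

> **Algorithm 1: Boosting by relaxation and rounding**
>
> Input: a $\gamma$-weak learner $\mathcal W$ and a parameter $\kappa$.
>
> For $t=1,\dots,T$:
> 1. Receive $c_t$ and obtain $\mu_t=\mathcal W(c_t)$.
> 2. Play $x_t\sim\rho_{\mu_t}$ and observe $f_t$.
> 3. Pass $g_t=g_{f_t,\mu_t}$ to $\mathcal W$.

The optimization problems in steps 2 and 3 involve neither $\mathcal H$ nor $T$. They are linear programs when $X$ and $\mathcal F$ are finite. In general they can be solved to any fixed accuracy on finite nets.

**Theorem 6 (Upper bound).** *Algorithm 1 satisfies $\mathrm{Regret}\le\Gamma_\kappa T+\frac\kappa\gamma R_T$.*

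With Lemma 5, this gives the first half of Theorem 3. The second half is the following.

**Theorem 7 (Computational lower bound).** *Assume one-way functions exist, and fix $\varepsilon>0$. There are classes $\mathcal H_\lambda=\{h_k:k\in\{0,1\}^\lambda\}$ on contexts of $\lambda+\lambda^2$ bits, and a polynomial $T_0$, with these properties.*

1. *The map $(k,c)\mapsto h_k(c)$ is efficiently computable.*
2. *For large $\lambda$, the class has a $\gamma$-weak learner that uses $\mathrm{poly}(\lambda)$ time per round and has $R_T\le\varepsilon T$ for all $T\ge T_0(\lambda)$.*
3. *For every polynomial $T\ge T_0$ there is a distribution over sequences $(c_t,f_t)_{t\le T(\lambda)}$ on which every efficient algorithm has $\mathrm{Regret}\ge(\Gamma-\varepsilon)T$, for all large $\lambda$.*

The advice used in parts 1 and 2 is a public hash function, and a random one works with overwhelming probability. The algorithm in part 3 may know this advice and the code of the weak learner. The obstruction is computational: for $\alpha=1$, Hedge on $\mathcal H_\lambda$ has regret $O(\sqrt{\lambda T})$.

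The weak regret in Theorem 7 is an arbitrarily small constant fraction of $T$. For black-box boosters we can make it of order $\sqrt T$ and drop the assumption.

**Theorem 8 (Black-box lower bound).** *For every $\varepsilon>0$ there is a constant $C$ such that the following holds for all $\lambda\ge1$ and $T$. Suppose an algorithm accesses the class only through copies of the weak learner. It may clone and rewind them, and passes them at most $Q$ losses in total. Then there are a class, a $\gamma$-weak learner with $R_n\le C\sqrt{\lambda n}$ for all $n$, and a fixed input sequence on which*

$$\mathrm{Regret}\ge(\Gamma-\varepsilon-2Qe^{-\lambda})T.$$

## 4 Analysis

*Proof of Theorem 6.* For any $h\in\mathcal H$, the two parts of Lemma 4 give

$$f_t(\rho_{\mu_t})\le\Gamma_\kappa+\alpha f_t(h(c_t))+\frac\kappa\gamma e_{g_t}(\mu_t,h(c_t)).$$

Sum over $t$ and apply Definition 1. Its guarantee holds for every sequence, so the dependence of $g_t$ on $\mu_t$ is harmless. Take the infimum over $h$, and use $\mathbb Ef_t(x_t)=\mathbb Ef_t(\rho_{\mu_t})$. ∎

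For both lower bounds, fix an admissible instance $\mu,(p_j,f_j,\pi_j)_{j\le m}$ of value at least $\Gamma-\varepsilon/2$. We call the index $j$ a *type*. By Carathéodory's theorem we may take $\mu$, $\mu_0$ and the $\pi_j$ finitely supported. Let $U$ be the union of the supports of the $\pi_j$. For $u\in U$, set

$$\nu_u=\gamma\delta_u+(1-\gamma)\mu_0,\qquad\text{so that } e_g(\nu_u,u)=0\text{ for all }g.$$

The plan for Theorem 7 is as follows. A secret key determines an unpredictable sequence of types. On contexts of type $j$, the secret policy's outputs look like samples from $\pi_j$. By admissibility, the weak learner can keep playing $\mu$ unless its losses single out contexts on which these outputs are atypical. We arrange that any such set of contexts reveals the key. The target losses disclose only the types, which do not reveal it.

### 4.1 Recovering a key from an atypical set

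Let $N=\lambda+\lambda^2$. A *weighting* is a function $\omega:\{0,1\}^N\to[0,\lambda]$, given by listing its support and its rational values. Write $|\omega|$ for its total weight. The Kolmogorov distance between two laws on $\mathbb R$ is the supremum distance between their distribution functions.

**Lemma 9.** *Fix $\eta>0$. For large $\lambda$ there are an efficiently computable score $\sigma_k(c)\in\mathbb R$, a polynomial $n_1(\lambda)$, and an efficient deterministic algorithm $\mathrm{Dec}$ with the following property. Given any weighting with $|\omega|\ge n_1$, it outputs $\mathrm{poly}(\lambda)$ keys. The list contains every $k\in\{0,1\}^\lambda$ for which the law of $\sigma_k(c)$, under $c\sim\omega/|\omega|$, has Kolmogorov distance more than $\eta$ from the standard Gaussian.*

*Proof.* **Parameters.** There are constants $r\in\mathbb N$ and $\beta\in(0,1)$ such that every finitely supported law whose first $r$ moments are within $2\beta$ of the Gaussian moments is within Kolmogorov distance $\eta$ of the Gaussian. Otherwise there would be a sequence of laws at distance more than $\eta$ whose moments all converge to the Gaussian ones. By the method of moments this sequence converges weakly. Since the limiting distribution function is continuous, it also converges in Kolmogorov distance, a contradiction.

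Set

$$\beta'=\frac{\beta}{r\cdot r!},\qquad\tau_0=2(2N)^{r/2},\qquad\tau=2(\tau_0+1),\qquad\xi=\beta'/\tau.$$

Take the code of Section 2.1 with message length $N$ and $\delta=\xi^2/4$. Its block length $D\ge N$ is polynomial in $\lambda$. Let $w_k\in\{\pm1\}^D$ encode $k$, padded with zeros. For a hash function $c\mapsto x_c\in\{\pm1\}^D$ chosen next, define

$$\sigma_k(c)=\langle w_k,x_c\rangle/\sqrt D.$$

For $I\subseteq[D]$, write $x^I=\prod_{l\in I}x_l$ and $A_I=\mathbb E_{c\sim\omega/|\omega|}\,x_c^I$.

**The hash function.** Put $n_1=\lambda D^{2r}$. We choose the hash so that every weighting with $|\omega|\ge n_1$ satisfies

$$\sum_{|I|=i}A_I^2\le\tau^2\qquad(1\le i\le r).\tag{1}$$

Let $x_c$ be the value at $c$ of a uniformly random polynomial of degree less than $D^r$ over $\mathbb F_{2^D}$, read as a sign vector. The vectors $x_c$ are then uniform and $D^r$-wise independent.

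For each $i\le r$, take a $1/2$-net of the unit sphere of coefficient vectors $(a_I)_{|I|=i}$, of size at most $5^{D^r}$. Each net point defines a polynomial $P(x)=\sum_Ia_Ix^I$. Bonami's inequality with $q=2N$ and Markov's inequality give

$$\Pr[|P(x_c)|>\tau_0]\le2^{-2N}.$$

The probability that some net polynomial exceeds $\tau_0$ in absolute value on $D^r$ distinct contexts is therefore at most

$$r\,5^{D^r}\,2^{ND^r}\,2^{-2ND^r}=r\,(5\cdot2^{-N})^{D^r}=o(1).$$

Fix a hash for which this does not happen, and use it as advice. Since $|P|\le D^{r/2}$ everywhere, each net point satisfies

$$\Big|\sum_Ia_IA_I\Big|\le\tau_0+\frac{\lambda D^r\cdot D^{r/2}}{|\omega|}\le\tau_0+1.$$

The norm of a vector is at most twice its largest inner product with a $1/2$-net. This proves (1).

**From a non-Gaussian law to a correlated vector.** Let $w=w_k$. For $q\le r$, expand

$$\Big(\frac{\langle w,x\rangle}{\sqrt D}\Big)^q=\sum_{i=0}^qa_{q,i}\,D^{-i/2}\sum_{|I|=i}w^Ix^I.$$

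Here $0\le a_{q,i}\le q!$. Indeed, a $q$-tuple whose entries of odd multiplicity form $I$ consists of $I$ and $(q-i)/2$ pairs, so there are at most $q!\,D^{(q-i)/2}$ such tuples. The term $a_{q,0}$ is the $q$-th moment of a normalized sum of $D$ independent signs. For large $D$ it is within $\beta$ of the Gaussian moment.

Suppose the law of $\sigma_k(c)$ is more than $\eta$ from Gaussian. Then for some $q\le r$, its $q$-th moment differs from $a_{q,0}$ by more than $\beta$. Hence for some $1\le i\le r$,

$$\Big|\sum_{|I|=i}w^IA_I\Big|\ge\beta'D^{i/2}.\tag{2}$$

For each set $I'$ of size $i-1$, define $b^{I'}\in\mathbb R^D$ as follows. Its $l$-th entry is $A_{I'\cup\{l\}}$ if $l$ exceeds every element of $I'$, and is zero otherwise. The sum in (2) equals $\sum_{I'}w^{I'}\langle b^{I'},w\rangle$. By (1) and Cauchy–Schwarz,

$$\sum_{I'}\|b^{I'}\|_2\le D^{(i-1)/2}\tau.$$

Thus some nonzero $v=\pm b^{I'}$ satisfies

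$$\langle v,w\rangle\ge\xi\sqrt D\,\|v\|_2.\tag{3}$$

**From a correlated vector to the key.** Let $B=\|v\|_2/(\xi\sqrt D)$, and let $\bar v$ be $v$ with entries clipped to $[-B,B]$. Since $(|a|-B)_+\le a^2/(4B)$, we have $\|v-\bar v\|_1\le\xi\sqrt D\|v\|_2/4$.

For $\zeta$ uniform in $[-B,B]$, the word $(\operatorname{sign}(v_l-\zeta))_{l\le D}$ has mean $\bar v/B$. By (3), its expected inner product with $w$ is at least $\frac34\xi^2D$. So one of the at most $D+1$ words obtained by thresholding $v$ agrees with $w$ in at least a $\frac12+\frac38\xi^2$ fraction of positions.

The algorithm $\mathrm{Dec}$ tries every $i\le r$, every $I'$, both signs and every threshold, and list-decodes each resulting word. There are $O(D^r)$ words, and one of the lists contains $k$. ∎

We set $\mathrm{Dec}(\omega)=\emptyset$ when $|\omega|<n_1$.

### 4.2 The policy class

One-way functions yield a length-doubling pseudorandom generator [HILL99]. Label the root of a binary tree of depth $\lambda$ by $k$. Label the children of each node by the two halves of the generator's output on its label [GGM86]. Let $y_t$ be the label of the $t$-th leaf from the left.

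Following [Blu94], let $c_t\in\{0,1\}^N$ consist of $t$ and the labels of all left siblings along the path to leaf $t$, padded with zeros. We call these contexts *genuine* for $k$. They have two standard properties.

- **(P1)** From $c_t$ one can efficiently compute $c_s$ and $y_s$ for any $s<t$. Each required label either appears in $c_t$ or lies below one that does.
- **(P2)** For uniform $k$, the pair $(c_t,y_t)$ is computationally indistinguishable from $c_t$ paired with an independent uniform string, uniformly in $t$. To see this, replace the generator's outputs along the path by random strings, one level at a time.

Let $\eta>0$ be a small constant, to be fixed at the end. Choose an efficient map $J:\{0,1\}^\lambda\to[m]$ that sends the uniform distribution to within $\eta$ of $p$ in $\ell_1$. The *$k$-type* of the genuine context $c_t$ is $j_t=J(y_t)$. Every other context has $k$-type $1$.

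For each $j$, choose a step function $\psi_j:\mathbb R\to U$. It takes each value $u$ on one half-open interval, possibly empty, whose endpoints are rational or infinite and whose Gaussian measure is within $\eta$ of $\pi_j(u)$. Define

$$h_k(c)=\psi_j(\sigma_k(c)),\qquad\text{where $j$ is the $k$-type of $c$.}$$

This is efficiently computable, which proves part 1 of Theorem 7.

**Lemma 10.** *Given $n$ arbitrary contexts, one can efficiently list at most $mn+1$ assignments of types to them such that, for every $k$, the assignment of $k$-types is on the list.*

*Proof.* If no context is genuine, all types are $1$. Otherwise, guess the genuine context with the largest index $t$, together with its type. By (P1), this determines which contexts of smaller index are genuine, and their types. Every remaining context that differs from the guessed one has type $1$. ∎

**Lemma 11.** *Let $\omega$ be a weighting supported on contexts of $k$-type $j$. If $k\notin\mathrm{Dec}(\omega)$, then every $v:U\to[-1,1]$ satisfies*

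$$\Big|\sum_c\omega(c)\big(v(h_k(c))-v(\pi_j)\big)\Big|\le3|U|\eta\,|\omega|+2n_1.$$

*Proof.* The claim is immediate if $|\omega|<n_1$. Otherwise, by Lemma 9, the law of the score is within $\eta$ of Gaussian. The interval on which $\psi_j=u$ then has probability within $3\eta$ of $\pi_j(u)$. Sum over $u\in U$. ∎

### 4.3 The weak learner

*Proof of Theorem 7, part 2.* The learner restarts every $n=\lambda n_1$ rounds. Consider one block, with arbitrary contexts $c^1,\dots,c^n$ and losses $g_s=\sum_\phi\theta_s(\phi)\phi$. Call a round *late* if its context has already appeared $\lambda$ times in the block, and *early* otherwise. The learner treats the two kinds separately. Fix any comparator $h_k$.

**Late rounds.** For each context, run a separate copy of Hedge over the distributions $\{\nu_u:u\in U\}$. One of these has zero excess over $h_k$ at that context. At most $n/\lambda$ contexts have late rounds. By Cauchy–Schwarz, the total excess on late rounds is $O(n/\sqrt\lambda)$.

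**Early rounds.** After round $s$, compute a list $\mathcal L_s$ of keys as follows. Apply Lemma 10 to the contexts seen in the block. For each resulting assignment, each type $j$ and each $\phi\in\mathcal G$, form

$$\omega_{j,\phi}(c)=\mathbf 1[c\text{ is assigned type }j]\sum_{\substack{s'\le s\text{ early}\\c^{s'}=c}}\theta_{s'}(\phi).$$

These weights are at most $\lambda$. Let $\mathcal L_s$ be the union of all the lists $\mathrm{Dec}(\omega_{j,\phi})$. It has polynomial size.

Expert $(s,i)$ plays $\mu$ through round $s$. Afterwards it plays $\nu_{h_{k'}(c)}$ on context $c$, where $k'$ is the $i$-th key of $\mathcal L_s$. If there is no such key, it continues with $\mu$. On early rounds the learner runs Hedge over these polynomially many experts.

We show that one expert has small excess. If $c$ has $k$-type $j$, admissibility gives

$$e_\phi(\mu,h_k(c))=e_\phi(\mu,\pi_j)+\gamma\big(\phi(\pi_j)-\phi(h_k(c))\big)\le\gamma\big(\phi(\pi_j)-\phi(h_k(c))\big).$$

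Suppose $k\notin\mathcal L_s$. Apply Lemma 11 to the $m|\mathcal G|$ weightings formed from the true $k$-types. Their total weight is at most $n$, so

$$\sum_{s'\le s\text{ early}}e_{g_{s'}}(\mu,h_k(c^{s'}))\le3|U|\eta n+2m|\mathcal G|n_1.\tag{4}$$

If $k$ never appears on a list, (4) bounds the excess of an expert that always plays $\mu$. Otherwise, let $s$ be the first round with $k\in\mathcal L_s$, and take the expert that switches to $k$ after round $s$. Its excess before round $s$ obeys (4). It is at most $2$ in round $s$, and zero afterwards. Hedge adds $O(\sqrt{n\log\lambda})$.

**Total.** Each block has excess at most $(3|U|\eta+o(1))n$ as $\lambda\to\infty$. Rounding real constants and Hedge's weights costs at most another $\eta$ per round. Set $T_0=\lambda n$. For $T\ge T_0$, an unfinished last block costs at most $2n\le2T/\lambda$. Hence

$$R_T\le\big((3|U|+1)\eta+o(1)\big)T,$$

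which is at most $\varepsilon T$ for small $\eta$ and large $\lambda$. The learner is deterministic and uses $\mathrm{poly}(\lambda)$ time per round. ∎

### 4.4 Hardness of the target losses

*Proof of Theorem 7, part 3.* Draw $k$ uniformly. In round $t$, present the genuine context $c_t$ and the loss $f_{j_t}$ from the fixed instance.

First consider the algorithm. By (P1), everything it has seen before choosing $x_t$ is efficiently computable from $c_t$. If $y_t$ were an independent uniform string, the type $j_t$ would be independent of $x_t$, with law within $\eta$ of $p$. Applying (P2), with losses evaluated to precision $\eta$, gives

$$\mathbb Ef_{j_t}(x_t)\ge\min_x\sum_jp_jf_j(x)-3\eta-o(1).\tag{5}$$

Next consider the comparator. Let $\omega_j$ be the indicator of $\{c_t:t\le T,\ j_t=j\}$. The lists $\mathrm{Dec}(\omega_j)$ are efficiently computable from $c_{T+1}$. Suppose they contained $k$ with non-negligible probability. Evaluating leaf $T+1$ under each listed key would then give a polynomial-size list containing $y_{T+1}$ with that probability, contradicting (P2).

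So except with negligible probability, Lemma 11 applies to every $\omega_j$, and

$$\sum_{t\le T}f_{j_t}(h_k(c_t))\le\sum_{t\le T}f_{j_t}(\pi_{j_t})+3|U|\eta T+2mn_1.$$

By (P2) again, the law of $j_t$ is within $\eta+o(1)$ of $p$. Since $n_1=o(T)$,

$$\frac1T\,\mathbb E\sum_{t\le T}f_{j_t}(h_k(c_t))\le\sum_jp_jf_j(\pi_j)+(3|U|+1)\eta+o(1).\tag{6}$$

By (5) and (6), the average regret is at least

$$\Gamma-\varepsilon/2-\big(3+\alpha(3|U|+1)\big)\eta-o(1).$$

The set $U$ was fixed before $\eta$, so a sufficiently small $\eta$ completes the proof. ∎

### 4.5 Black-box boosters

*Proof of Theorem 8.* The contexts are $1,\dots,T$, presented in order. Independently for each $t$, draw $j_t\sim p$ and $u_t\sim\pi_{j_t}$. The loss in round $t$ is $f_{j_t}$, and the class consists of the single policy $h(t)=u_t$.

We first build a learner $\mathcal W_0$ that does not depend on $h$. Let $S=\{a\in\mathbb R_+^U:\|a\|_1\le1\}$. A vector $a\in S$ represents the output $(1-\|a\|_1)\mu+\sum_ua(u)\nu_u$. For a loss $g$, put $\ell(u)=-e_g(\mu,u)\in[-2,2]$. The excess of this output over $u$ is $\langle\ell,a\rangle-\ell(u)$. Admissibility says that $\langle\ell,\pi_j\rangle\ge0$ for all $j$.

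The learner $\mathcal W_0$ keeps one vector $a_c\in S$ per context. It runs follow-the-regularized-leader on $S^T$, with regularizer $\frac12\sqrt{n/\lambda}\,\|a\|_2^2$ at step $n$. Let $q$ be the smallest positive mass in any $\pi_j$, and put

$$\mathcal B=\{a\in S^T:\|a\|_2^2\le2\lambda/q^2\}.$$

By the standard bound [Ora19, Ch. 7], the regret against any $a\in\mathcal B$ after $n$ steps is at most

$$\frac12\sqrt{n/\lambda}\,\|a\|_2^2+\frac12\sum_{s\le n}\sqrt{\lambda/s}\,\|\ell_s\|_2^2\le C_0\sqrt{\lambda n},\qquad C_0=q^{-2}+4|U|.$$

The weak learner $\mathcal W$ follows $\mathcal W_0$ until its cumulative excess over $h$ first exceeds $C_0\sqrt{\lambda n}$. From then on it plays $\nu_{h(c)}$. Thus $R_n\le C_0\sqrt{\lambda n}+2$.

Condition on all the types, and fix a history $(c^s,\ell_s)_{s\le n}$. A switch at the end of this history implies the event

$$E:\qquad\sum_s\ell_s(u_{c^s})<\min_{a\in\mathcal B}\sum_s\langle\ell_s,a_{c^s}\rangle.$$

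We claim that $\Pr[E]<e^{-\lambda}$. Suppose not, and let $\pi_{j_c}+\Delta_c$ be the law of $u_c$ given $E$. Conditioning on $E$ has relative entropy at most $\lambda$, and the $u_c$ are independent before conditioning. Superadditivity of relative entropy and Pinsker's inequality give $\sum_c\|\Delta_c\|_1^2\le2\lambda$.

Set $b_c=\min(1,\|\Delta_c\|_1/q)$ and $a_c=b_c\pi_{j_c}+\Delta_c$. Since $\Delta_c$ vanishes outside the support of $\pi_{j_c}$, the vector $a_c$ is nonnegative, and its total mass is $b_c$. Hence $a\in\mathcal B$. By admissibility,

$$\sum_s\langle\ell_s,a_{c^s}\rangle\le\sum_s\langle\ell_s,\pi_{j_{c^s}}+\Delta_{c^s}\rangle=\mathbb E\Big[\sum_s\ell_s(u_{c^s})\,\Big|\,E\Big].$$

This contradicts the definition of $E$, proving the claim.

Now run the algorithm with $\mathcal W_0$ in place of $\mathcal W$. This run creates at most $Q$ histories, all determined by the types and the algorithm's coins. It therefore agrees with the true run except with probability $Qe^{-\lambda}$. In the run with $\mathcal W_0$, the decision $x_t$ is independent of $j_t$, so the expected regret is at least $T$ times the value of the instance. The algorithm's total losses in the two runs differ by at most $2T$. Averaging yields one realization of $(j_t,u_t)_{t\le T}$ with the stated regret. ∎

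## 5 Boosting for Specific Loss Families

Theorems 6 and 7 reduce each question about boosting to a computation of $\Gamma$. Sections 5.1–5.3 concern the linear case. We take $\alpha=1$ except in Section 5.3.

### 5.1 Regression losses

Call $\mathcal F$ a *regression family* if each point of $X$ is the unique minimizer of some member. An example is $\{x\mapsto\ell(x-y):y\in X\}$, for any continuous $\ell$ minimized only at zero.

**Corollary 12.** *A regression family on a convex set $X$ is boostable if and only if all its members are convex.*

*Proof.* If the losses are convex, play the common mean of the $\pi_j$. Jensen's inequality shows that every admissible instance has value at most zero.

Suppose $f\in\mathcal F$ is not convex. Then some $\pi$ with mean $z$ has $f(\pi)=f(z)-a$, where $a>0$. Let $f_0\in\mathcal F$ be uniquely minimized at $z$. Use $(f,\pi)$ with probability $s$ and $(f_0,\delta_z)$ otherwise. Both distributions have mean $z$.

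On some open neighborhood of $z$ we have $f>f(z)-a/2$. Outside it, compactness gives $f_0\ge f_0(z)+b$ for some $b>0$. The value is therefore at least $\min\{sa/2,\,(1-s)b-2s\}$, which is positive for small $s$. ∎

### 5.2 Finite decision sets

Let $\mathcal T$ be a triangulation of $\operatorname{conv}X$ with vertices in $X$. Write $f_{\mathcal T}$ for the function that agrees with $f$ at these vertices and is affine on each simplex. Say that $\mathcal T$ *convexifies* $f$ if $f_{\mathcal T}$ is convex and $f_{\mathcal T}\le f$ on $X$.

**Theorem 13.** *Let $X$ be finite. If one triangulation convexifies all of $\mathcal F$, then $\mathcal F$ is boostable, with regret at most $C_XR_T/\gamma$ for a constant depending only on $X$. Conversely, a boostable family containing $\pm x_1,\dots,\pm x_d$ has such a triangulation.*

*Proof.* Suppose $\mathcal T$ exists, and take an admissible instance with common mean $z$. Let $\rho$ be the barycentric distribution of $z$ in a simplex of $\mathcal T$ containing it. For every $j$,

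$$f_j(\rho)=(f_j)_{\mathcal T}(z)\le(f_j)_{\mathcal T}(\pi_j)\le f_j(\pi_j).$$

Hence $\Gamma=0$. By Hoffman's bound, a distribution on $X$ with mean $z$ is within $\ell_1$ distance $O_X(\|z-z'\|_\infty)$ of one with any given mean $z'\in\operatorname{conv}X$. So the envelopes $\check f$ are uniformly Lipschitz, and Lemma 5(3) with Theorem 6 gives the regret bound.

Conversely, let $\Gamma=0$ and fix $z\in\operatorname{conv}X$. By the minimax theorem, as in Lemma 4, there is $\rho_z$ with $f(\rho_z)\le\check f(z)$ for all $f\in\mathcal F$. The coordinate losses force its mean to be $z$. Among distributions with mean $z$, it therefore minimizes every member of $\mathcal F$, and so every member of $\operatorname{conv}\mathcal F$.

Choose $\bar f$ in the relative interior of $\operatorname{conv}\mathcal F$. For any $f\in\mathcal F$ we can write $\bar f=sf+(1-s)f'$, with $0<s\le1$ and $f'\in\operatorname{conv}\mathcal F$. Since $\rho_z$ minimizes both $f$ and $f'$, every distribution of mean $z$ that minimizes $\bar f$ also minimizes $f$.

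The maximal regions on which the convex envelope of $\bar f$ is affine form a polyhedral subdivision of $\operatorname{conv}X$. Refine it to a triangulation $\mathcal T$ without adding vertices. Its barycentric distributions minimize $\bar f$, and hence every $f\in\mathcal F$. Thus $f_{\mathcal T}=\check f$, which is convex and at most $f$. ∎

**Corollary 14.** *Submodular losses $\{0,1\}^d\to[-1,1]$ can be boosted with regret at most $8R_T/\gamma$.*

*Proof.* Triangulate the cube by the order of the coordinates. Then $f_{\mathcal T}$ is the Lovász extension, which equals $\check f$ for submodular $f$ [Lov83]. The gradient $v$ of each affine piece satisfies $v(A)\le f(A)-f(\emptyset)$ for all $A\subseteq[d]$, with equality at $A=[d]$. Taking $A=\{i:v_i>0\}$ gives $\|v\|_1=2v(A)-v([d])\le4$. Apply Lemma 5(3) with $L=4$. ∎

### 5.3 Optimal approximation ratios

Treat a reward $r:X\to[0,1]$ as the loss $-r$. By Theorem 3, the fraction $\alpha$ of the best policy's reward is attainable exactly when $\Gamma\le0$.

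**Corollary 15.**

1. *Let $X$ consist of the $b$-element subsets of $[d]$, with monotone submodular rewards $2^{[d]}\to[0,1]$. The ratio $1-1/e$ is always attainable. Every larger ratio fails for some fixed $b$ and $d$.*
2. *Let $X=[b]^n$, with each position encoded by indicator variables, and let the rewards be $\mathbf 1[x=y]$ for $y\in X$. The optimal ratio is $b^{1-n}$.*

*Proof.* (1) We use two facts from [CCPV07]. First, sampling elements independently with marginals $z$ earns at least $1-1/e$ times the reward of any distribution with these marginals. Second, if $\sum_iz_i=b$, some $b$-element set earns at least as much as independent sampling. Apply the first fact to each reward of an admissible instance, and the second to their mixture. This gives $\Gamma\le0$ at $\alpha=1-1/e$.

For the converse, take $d=bn$ and a uniformly random set $Y$ of size $n$, with reward $\mathbf 1[x\cap Y\ne\emptyset]$. Let $\pi_Y$ choose one uniform element of $Y$ and a uniform $(b-1)$-subset of its complement. All marginals equal $1/n$, and the reward is $1$. The expected reward of a fixed set tends to $1-(1-1/b)^b$ as $n\to\infty$. Now let $b$ grow.

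(2) Let $p_y$ be the probability of target $y$ in an admissible instance. The best fixed decision earns $\max_yp_y$. If $z$ is the common marginal of the first position, the informed player earns at most

$$\sum_yp_y\,z(y_1)\le b^{n-1}\max_yp_y.$$

Equality holds when $p$ is uniform and $\pi_y$ is uniform on the $b$ shifts $y+(s,\dots,s)\bmod b$. ∎

The parameters in part 1 are constants, so this barrier is separate from the hardness of maximum coverage. In part 2, the optimal ratio is obtained by learning the first action and guessing the others. Thus weak learners for individual actions do not suffice for sequence-level rewards, even with two steps and full information. Positive results for reinforcement learning, such as [BHS22], rely on further assumptions.

### 5.4 Regression oracles

Let $X=[-1,1]$, $\gamma=1$ and $\mathcal G=\{(x-1)^2/4,\ (x+1)^2/4\}$. Up to additive constants, mixtures of these two functions give $(x-y)^2/4$ for every target $y\in[-1,1]$. Let $\mathcal F=\{|x-1|/2,\ |x+1|/2\}$, the error probabilities of a randomized binary prediction with mean $x$.

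**Corollary 16.** *Here $\Gamma\ge1/4$, witnessed by an instance with $U=\{\pm1\}$.*

*Proof.* Let $\mu=\delta_0$, and let the label $y$ be a uniform sign. Let $\pi_y$ output $y$ with probability $3/4$ and $-y$ otherwise. Both square losses equal $1/4$ at $\mu$ and are at least $1/4$ at $\pi_y$, so the instance is admissible. Its value is $1/2-1/4$. ∎

Assuming one-way functions, the construction of Section 4 therefore gives binary classes with efficient square-loss regret at most $\varepsilon T$, on which every efficient classifier has regret at least $(1/4-\varepsilon)T$.

## 6 Conclusions

A one-round comparison determines what efficient online learning for one family of losses implies for another. Relaxation and rounding attains this threshold with one weak learner, and under one-way functions no efficient algorithm improves on it.

Two questions remain. The first is whether Theorem 7 holds with weak regret $\mathrm{poly}(\lambda)\sqrt T$, as Theorem 8 does for black-box boosters. The second is whether the same threshold is computationally optimal for i.i.d. data. Our construction relies on the order of the contexts, so it does not settle that case.
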